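# When Priorities Have No Price: Limits of Scalarization in Lexicographic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic MDPs (LMDPs) rank vector returns by strict priority and discount them with triangular matrices. Their optimal policies are as simple as those of scalar MDPs, which suggests that, in a known finite environment, large enough weights could replace the priorities. We determine how far this is true. Suitable weights exist in every environment if and only if preferences satisfy one further axiom, which can be checked event by event. Polynomially many bits then suffice. Without the axiom, no algorithm can tell whether a given environment has such weights. With two priorities the question is $\Pi^0_1$-complete, although it takes polynomial time under diagonal discounting. With three or more it is $\Sigma^0_2$-complete, and the smallest suitable weights have no computable bound, even relative to the halting problem. Both lower bounds hold for a fixed reward whose matrices have just one nonzero off-diagonal entry between them.

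## 1 Introduction

The usual way to say that one objective matters more than another is to give it a larger weight. In linear programming this captures even strict priority, because a lexicographic optimum is also the optimum of a suitable weighted sum (Sherali and Soyster, 1983). A finite MDP whose objectives share one discount factor is a linear program, so the same holds there.

Shakerinava, Ravanbakhsh and Oberman (2025), henceforth SRO, arrive from axioms on preferences at a more general model. Each event multiplies future utility by a lower triangular matrix. They prove that a finite LMDP of this kind still has a stationary deterministic optimal policy. They also compare lexicographic optimization with the penalty method (their Appendix B), and suggest that scalar rewards might be enough once the environment is fixed (their Section 8).

We ask whether the resemblance to ordinary MDPs extends to weights: *is the lexicographic optimum of a finite LMDP also optimal for some positive weighted sum of its objectives?* The answer can be no for SRO's own safety utility.

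> **Example 1.** Let the utility be $(-1,0)$ after a catastrophe and $(0,\text{total reward})$ otherwise. There is one state. The action *work* ends the episode safely with probability $1/2$, and otherwise costs $1$ and continues. The action *crash* causes a catastrophe. A lexicographic agent never crashes. Now let the agent maximize $\lambda u_1+u_2$. After paying $t$ costs, it expects $-t-1$ from working to the end and $-\lambda$ from crashing. So never crashing is suboptimal for every penalty $\lambda$.

We identify exactly which preferences allow such failures. We then show that, in a given environment, neither the existence nor the size of suitable weights can be determined by an algorithm.

### 1.1 Outline and Summary of Results

Sections 2 and 3 cover earlier work and definitions. Section 4 characterizes the rewards that have weights in every environment. Sections 5 and 6 treat a single known environment. In the table, $d$ is the number of priorities, $n$ is the input length, and $\kappa<1$ is the effective discount factor.

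| Do weights exist… | Complexity | Size of weights, if they exist | Result |
|---|---|---|---|
| in every environment, any $d$? | polynomial time | $\mathrm{poly}(n)$ bits | Theorem 1 |
| in a given one, $d=2$, diagonal matrices? | polynomial time | $\mathrm{poly}(n)/(1-\kappa)$ bits | Theorem 2 |
| in a given one, $d=2$? | $\Pi^0_1$-complete | $\mathrm{poly}(n)/(1-\kappa)$ bits | Theorem 2 |
| in a given one, $d\ge3$? | $\Sigma^0_2$-complete | no computable bound | Theorem 3 |

The case $d=1$ is trivial, so this settles every dimension. Theorem 4 extends the last row to deterministic environments with a single discount factor, in dimension seven. Limitations are discussed in Section 7, and the proofs are in Appendix A.

## 2 Related Works

**Weights and Priorities.** Sherali and Soyster (1983) construct equivalent weights for linear programs and give counterexamples in more general settings. Over a convex set, a point maximizes a positive weighted sum exactly when it is *properly efficient* (Geoffrion, 1968). Our question is thus whether the lexicographic optimum is properly efficient. Hajieghrary et al. (2026) study weight certificates in convex model predictive control, and find both computable certificates and cases with no finite weight. We know of no earlier characterization or undecidability result for this question in finite MDPs.

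**Objectives with Different Discounts.** Earlier lexicographic reinforcement learning discounts each objective separately (Gábor et al., 1998; Skalse et al., 2022). Feinberg and Shwartz (1994) show that, in a sum of differently discounted objectives, the largest discount factor eventually dominates. Pitis (2023) describes such sums by weights that change along the trajectory. We use that viewpoint. The diagonal condition in Theorem 1 reflects the Feinberg–Shwartz effect, while the off-diagonal condition is specific to SRO's model.

**Partial Expectations.** Without discounting, the penalized safety utility is a *partial expectation with bias*. Piribauer and Baier (2019), building on earlier work, give a saturation point for nonnegative rewards and show that negative rewards can force infinite memory. This anticipates the undiscounted case of Corollary 1. They later proved that the threshold problem for partial expectations is hard for the Positivity problem, whose decidability is unknown (Piribauer and Baier, 2024). Our problem is different, since it quantifies over the weights and allows general matrices.

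**Undecidability Techniques.** We reduce from two-counter machines (Minsky, 1967). Checking a guessed run in side branches is a familiar device in games (Bouyer et al., 2006; Ummels and Wojtczak, 2011). Having no second player, we do the checking with a quadratic scoring rule (Brier, 1950). Machines that "beep" are borrowed from Aaronson (2020).

## 3 Background

### 3.1 Lexicographic MDPs

The *leading index* of a nonzero vector is the position of its first nonzero entry. We write $v>_{\rm lex}0$ if that entry is positive. Let $\mathcal L_+$ be the set of $d\times d$ lower triangular matrices with positive diagonal. These matrices preserve the lexicographic order.

Let $\mathcal E$ be a finite set of events. A *reward* consists of maps $r:\mathcal E\to\mathbb R^d$ and $\Gamma:\mathcal E\to\mathcal L_+\cup\{0\}$. As in SRO's Theorem 3, it defines a utility on event sequences by
$$u(\varepsilon)=0,\qquad u(e\cdot\tau)=r(e)+\Gamma(e)u(\tau).$$
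Lotteries are ranked lexicographically by expected utility. Events with $\Gamma(e)=0$ are *terminal* and end the episode. We always include a terminal event $\mathsf{stop}$ with reward $0$. The reward is *spanning* if the vectors $u(\tau)$ span $\mathbb R^d$, so that no coordinate is redundant.

An *environment* has finitely many states and actions, a start state $s_0$, and transition probabilities $\mathbb P(s',e\mid s,a)$. All our environments satisfy the following condition.

**Assumption 1.** $\kappa:=\max_{s,a}\mathbb E\big[\max_i\Gamma_{ii}(e)\mid s,a\big]<1$.

This is automatic under SRO's Assumption 2, which requires every $\Gamma_{ii}(e)<1$. It also admits Example 1.

Policies may be randomized and history-dependent. For a history $h_t$ with events $e_1,\dots,e_t$, put $\Gamma(h_t)=\Gamma(e_1)\cdots\Gamma(e_t)$. The value of a policy is $V^\pi(s)=\mathbb E^\pi_s\sum_t\Gamma(h_t)r(e_{t+1})$. We need SRO's fundamental theorem (their Theorem 7) in the following form.

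**Lemma 1.** *There is a function $V^\star$ such that*
$$V^\star(s)=\operatorname{lex\,max}_aQ^\star(s,a),\qquad Q^\star(s,a)=\mathbb E[r(e)+\Gamma(e)V^\star(s')\mid s,a].$$
*For rational data it is computable in polynomial time. Define the gap $g(s,a)=V^\star(s)-Q^\star(s,a)$, and call $a$ greedy at $s$ if its gap is zero. The loss of a policy satisfies*
$$L^\pi(s):=V^\star(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\Gamma(h_t)\,g(s_t,a_t)\ \ge_{\rm lex}\ 0,\tag{1}$$
*and it is zero if and only if $\pi$ almost surely takes only greedy actions.*

See Appendix A.1 for the proof.

### 3.2 Weights

**Definition 1.** A row vector $w\in\mathbb R^d_{>0}$ is *supporting* if the lexicographically optimal policies maximize $wV^\pi(s_0)$. It is *exact* if, in addition, no other policy does.

Thus $w$ is supporting if and only if $wL^\pi(s_0)\ge0$ for all $\pi$. Our positive results give exact weights, and our negative results exclude even supporting ones.

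We write **Weights** for the problem of deciding whether supporting weights exist, given a reward and an environment with rational data of total length $n$. Non-halting is complete for the class $\Pi^0_1$. Finiteness of the $i$-th computably enumerable set $W_i$ is complete for $\Sigma^0_2$, and is undecidable even with an oracle for the halting problem (Soare, 1987).

## 4 Weights in Every Environment

A *stake* is a formal difference $v=t(p-q)$ of finitely supported lotteries, with $t>0$. Stakes form a vector space, on which events act by $e\cdot v=t(e\cdot p-e\cdot q)$. Write $v\succsim0$ if $p\succsim q$, and $v\succsim v'$ if $v-v'\succsim0$. A stake $v$ *outranks* $v'$ if $v\succ kv'\succ0$ for all $k>0$.

> **Axiom 1 (Patient Priorities).** Whenever $v$ outranks $v'$, for every event $e$ and every $c>0$,
> $$e\cdot v'\succsim c\,v'\quad\Longrightarrow\quad e\cdot v+v'\succsim c\,v.$$

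Suppose a delay preserves a fraction $c$ of a minor stake. The axiom says that it also preserves that fraction of any major stake, up to an error no larger than the minor stake. Its matrix counterpart is as follows.

**Definition 2.** A matrix $\Gamma\in\mathcal L_+$ is *patient* if both conditions hold:

- (a) $\Gamma_{11}\ge\dots\ge\Gamma_{dd}$.
- (b) For each maximal interval $I$ of indices on which the diagonal has a constant value $\gamma$, the block $D_I=\Gamma_{I,I}-\gamma\,\mathrm{Id}$ is in positive echelon form. That is, its nonzero columns precede its zero columns, and their first nonzero entries are positive and lie in strictly increasing rows.

> **Theorem 1 (Scalarization in Every Environment).** *For a spanning reward, the following are equivalent.*
>
> 1. *The preferences satisfy Patient Priorities.*
> 2. *$\Gamma(e)$ is patient for every non-terminal event $e$.*
> 3. *Every environment has exact weights.*
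> 4. *Every environment has supporting weights.*
>
> *If these hold and the data are rational, exact integer weights can be computed in polynomial time.*

The proof is in Appendix A.2. Although the matrices need not commute, the criterion tests each one separately. Events that are harmless on their own cannot combine to cause a failure.

The matrices $\gamma\,\mathrm{Id}$ are patient, which recovers the classical result. For the safety utility of SRO's Theorem 6, a non-terminal event has scalar reward $r(e)$ and matrix $\begin{pmatrix}1&0\\ r(e)&\gamma(e)\end{pmatrix}$. Definition 2 then gives the following.

**Corollary 1.** *A spanning safety utility has an exact penalty in every environment if and only if each non-terminal event has either $\gamma(e)<1$, or $\gamma(e)=1$ and $r(e)\ge0$.*

## 5 Two Priorities in a Known Environment

When the axiom fails, some environments have weights and others do not. We now construct a reward for which no algorithm can tell them apart.

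A *program* is a finite directed graph with a start vertex and a halt vertex. The halt vertex is the only one without outgoing edges. The program acts on a register $N\in\mathcal D=\{2^i3^j:i,j\ge0\}$, which encodes two counters and starts at $1$. Each edge carries an instruction with a multiplier $m$ and a guard $G$. Here $p\in\{2,3\}$.

| Instruction | $m$ | $G$ |
|---|---|---|
| increment $p$ | $p$ | $\mathcal D$ |
| decrement $p$ | $1/p$ | $\{N\in\mathcal D: p\text{ divides }N\}$ |
| zero-test $p$ | $1$ | $\{N\in\mathcal D: p\text{ does not divide }N\}$ |
| skip, beep | $1$ | $\mathcal D$ |

Taking an edge replaces $N$ by $mN$. The move is *legal* if $N\in G$ beforehand. An *accepting run* is a legal path from start to halt that ends with $N=1$.

The three-dimensional reward $\mathcal R_3$ has the thirteen events below. Deleting its first coordinate gives the two-dimensional reward $\mathcal R_2$. Both satisfy SRO's Assumption 2.

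| Event | $r$ | $\Gamma$ |
|---|---|---|
| $\mathsf{stop}$ | $0$ | $0$ |
| $\mathsf{test}$ | $(0,760,-380)$ | $0$ |
| $\mathsf{halt}$ | $(-1,42,-21)$ | $0$ |
| $\mathsf{step}_m$, $m\in\{1,2,3,\frac12,\frac13\}$ | $0$ | $\frac1{10}\mathrm{diag}(1,m,m^2)$ |
| $\mathsf{beep}$ | $0$ | $\frac1{10}\mathrm{diag}(\frac12,1,1)$ |
| $\mathsf{div}_p$, $p\in\{2,3\}$ | $0$ | $\mathrm{diag}(\frac12,\frac1p,\frac1{p^2})$ |
| $\mathsf{enter}$ | $(0,-25,15)$ | $\frac12\mathrm{Id}$ |
| $\mathsf{wait}$ | $0$ | $\mathrm{diag}(\frac12,\frac14,\frac12)$, with the extra entry $\Gamma_{32}=\frac14$ |

A program $P$ defines an environment $M_P$ with three kinds of states.

- **Start.** At $s_0$ the agent can emit $\mathsf{stop}$, emit $\mathsf{wait}$ and stay, or emit $\mathsf{enter}$ and move to the start vertex.
- **Vertices.** At the halt vertex the only action emits $\mathsf{halt}$. At any other vertex the agent picks an outgoing edge, legal or not. With probability $1/2$ it follows the edge and emits $\mathsf{step}_m$, or $\mathsf{beep}$ for a beep instruction. Otherwise it emits $\mathsf{step}_1$ and moves to the auditor for that edge's guard.
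- **Auditors.** The auditor for $\mathcal D$ lets the agent emit $\mathsf{div}_2$ and $\mathsf{div}_3$ any number of times and then $\mathsf{test}$. The auditor for a decrement forces one $\mathsf{div}_p$ first. The auditor for a zero-test forbids $\mathsf{div}_p$.

In an audit, the agent therefore names some $k\in G$, the product of the primes it uses. When the last two weights are equal, its payoff is proportional to $1-(1-N/k)^2$. The full payoff is available only for a legal move. Repeated waiting makes these two weights nearly equal, whatever values the designer chose.

**Lemma 2.** *Let $\lambda^\star\in[0,\infty]$ be the supremum of $2^b$ over the accepting runs of $P$, where $b$ is the number of beeps. Put $\lambda^\star=0$ if there is no accepting run.*

- *(a) For $(\mathcal R_2,M_P)$, the weights $(2,1)$ are exact if $\lambda^\star=0$. Otherwise no weights are supporting.*
- *(b) For $(\mathcal R_3,M_P)$, all supporting weights satisfy $w_1/w_3\ge\lambda^\star$. The weights $(\lambda,2,1)$ are exact for every positive real $\lambda\ge\lambda^\star$.*

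See Appendix A.3 for the proof. Part (a) supplies the lower bound in the next theorem.

> **Theorem 2 (Scalarization with Two Priorities).** *Let $d=2$.*
>
> - *(a) If supporting weights exist, then $(\Lambda,1)$ is exact for $\Lambda=2^{\lceil\mathrm{poly}(n)/(1-\kappa)\rceil}$, where the polynomial is universal.*
> - *(b) If every $\Gamma(e)$ is diagonal, **Weights** is decidable in polynomial time.*
> - *(c) In general **Weights** is $\Pi^0_1$-complete, even for the fixed reward $\mathcal R_2$.*

The proof is in Appendix A.4. One can thus write down a penalty that works if any does, but cannot decide whether it works. By (b), this undecidability depends on SRO's passage from diagonal to triangular matrices.

## 6 Three or More Priorities in a Known Environment

With a third priority, the bound on the weights is lost as well.

> **Theorem 3 (Scalarization with Three Priorities).** *For every $d\ge3$, **Weights** is $\Sigma^0_2$-complete. For $d=3$ this holds for the fixed reward $\mathcal R_3$.*
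>
> *Moreover, let $f:\mathbb N\to\mathbb N$ be computable with an oracle for the halting problem. Then infinitely many environments have exact weights for $\mathcal R_3$, while all their supporting weights satisfy $\max_iw_i/\min_iw_i>f(n)$.*

The proof is in Appendix A.5. In each of these environments, Lemma 1 finds a lexicographically optimal policy in polynomial time. The difficulty lies entirely in pricing the priorities.

The construction uses random transitions and unequal discount factors. With a few more dimensions, neither is needed.

> **Theorem 4 (Scalarization with a Single Discount Factor).** *For each rational $\gamma\in(0,1)$ there is a seven-dimensional reward whose non-terminal matrices have all diagonal entries equal to $\gamma$, and for which both conclusions of Theorem 3 hold over deterministic environments.*

The proof is in Appendix A.6. With its off-diagonal entries set to zero, this reward would have exact weights in every environment.

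## 7 Limitations and Future Work

Our results concern exact optimality. The profitable deviations in the hard instances can be tiny, and we prove no lower bound for approximate scalarization.

We also consider only weighted sums of the given objectives, maximized over all policies. Suitable weights always exist if the agent is confined to the finitely many stationary deterministic policies. A designer who has already solved the LMDP can also write a new scalar reward that simply punishes non-greedy actions.

Three questions remain open here. One is the complexity of **Weights** for diagonal matrices when $d\ge3$. Another is the least dimension in Theorem 4. Finally, for $d\ge3$ we show that the existence of *exact* weights is $\Sigma^0_2$-hard, but our matching upper bound covers only supporting weights.

## 8 Conclusion

LMDPs keep the stationary optimal policies of scalar MDPs, but they lose the classical equivalence between priorities and large weights. Patient Priorities is exactly the axiom that restores it. Without that axiom, the existence of weights is undecidable from two priorities on, and their size has no computable bound from three priorities on. Lexicographic planning can therefore be easy in environments where no algorithm can calibrate a penalty.

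## A Proofs

We write $\delta_j$ for the $j$-th unit vector. Every policy is a mixture of deterministic policies, obtained by drawing its random choices in advance. Its value is the corresponding average.

### A.1 Proof of Lemma 1

Use the norm $\|v\|=\max_i\epsilon^{i-1}|v_i|$. The induced matrix norm satisfies $\|\Gamma(e)\|\le\max_i\Gamma_{ii}(e)+O(\epsilon)$. For small $\epsilon$, Assumption 1 therefore gives, under every policy,
$$\mathbb E\|\Gamma(h_t)\|\le\Big(\frac{1+\kappa}2\Big)^t.\tag{2}$$
So all the series converge absolutely. For rational data we can take $\epsilon=2^{-\mathrm{poly}(n)}$.

Following SRO, construct $V^\star$ one coordinate at a time. At stage $i$, keep only the actions that were maximizers at all earlier stages, and solve
$$V_i^\star(s)=\max_a\mathbb E\Big[r_i(e)+\sum_{j<i}\Gamma_{ij}(e)V_j^\star(s')+\Gamma_{ii}(e)V_i^\star(s')\;\Big|\;s,a\Big].$$
This is a scalar Bellman equation with contraction factor at most $\kappa$, and it can be solved by linear programming. The complete solution satisfies the nonsingular linear system of a stationary greedy policy. Hence the inputs to every stage have polynomial size.

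By the definition of the gap,
$$\mathbb E[\Gamma(h_t)g(s_t,a_t)]=\mathbb E\big[\Gamma(h_t)V^\star(s_t)-\Gamma(h_{t+1})V^\star(s_{t+1})-\Gamma(h_t)r(e_{t+1})\big].$$
Summing over $t$ gives the identity in (1).

Every term of (1) is lexicographically nonnegative. Before the episode ends, a term is zero only if its action is greedy. If nonzero terms have positive probability, consider the least leading index among them. The sum is positive in that coordinate and zero before it. ∎

### A.2 Proof of Theorem 1

First note that a matrix $D$ is in positive echelon form if and only if $Dv\ge_{\rm lex}0$ for all $v\ge_{\rm lex}0$. For necessity of the form, apply $D$ to $\delta_j$ and to $\delta_j-t\delta_k$, for $k>j$ and all real $t$. For sufficiency, let $v>_{\rm lex}0$ have leading index $j$. If column $j$ is zero, so are all later columns, and $Dv=0$. Otherwise the first nonzero entry of column $j$ determines the sign of $Dv$.

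Since the reward is spanning, stakes realize every utility vector, and $e$ acts on these vectors by $\Gamma=\Gamma(e)$. One vector outranks another exactly when both are lexicographically positive and the first has the smaller leading index. The axiom is vacuous for terminal events.

**(2 ⇒ 1).** Let $v$ outrank $v'$, with leading indices $j<k$, and suppose $\Gamma v'\ge_{\rm lex}cv'$. Then $c\le\Gamma_{kk}\le\Gamma_{jj}$. If $c<\Gamma_{jj}$, the vector $\Gamma v-cv+v'$ has a positive leading entry at $j$.

Otherwise $j$ and $k$ lie in one block $I$, with diagonal value $c$. The same vector then vanishes before $I$, and its restriction to $I$ is $D_Iv_I+v'_I>_{\rm lex}0$.

**(1 ⇒ 2).** If $\Gamma_{jj}<\Gamma_{kk}$ for some $j<k$, the axiom fails for $v=\delta_j$, $v'=\delta_k$ and any $c$ strictly between these entries. So (a) holds.

Suppose (b) fails on a block $I$ with diagonal value $\gamma$ and last index $k$. Take $v>_{\rm lex}0$ supported on $I$ with $D_Iv_I<_{\rm lex}0$. Its leading index is below $k$, because the last column of $D_I$ is zero. The diagonal entries after $k$ differ from $\gamma$, so there is a $\gamma$-eigenvector $z>_{\rm lex}0$ with leading index $k$. The axiom fails for $v$, $v'=\epsilon z$ and $c=\gamma$ when $\epsilon>0$ is small.

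**(2 ⇒ 3).** Fix an environment. Consider the entries of all gaps, the entries of all $\Gamma(e)$, and the differences of diagonal entries within each $\Gamma(e)$. Choose an integer $H$ such that each of these numbers is zero or has absolute value in $[1/H,H]$. Put
$$K=2dH^2,\qquad C_j=K^{dj},\qquad \phi_j=\delta_j-C_j\sum_{k>j}K^{k-j}\delta_k.$$
Let $\mathcal C$ be the cone of nonnegative combinations of $\phi_1,\dots,\phi_d$. By downward induction, it contains every $\delta_j$. Consequently:

$(\ast)$ If $v$ has leading index $j$, $v_j>0$, and $|v_k|\le C_jv_j$ for all $k$, then $v\in\mathcal C$.

Indeed, $v-v_j\phi_j$ then has nonnegative entries. Since $C_j\ge H^2$, every gap lies in $\mathcal C$.

We next show that $\Gamma\mathcal C\subseteq\mathcal C$ for each non-terminal $\Gamma=\Gamma(e)$. Fix $j$, let $I$ be its block, and let $m$ be the last index of $I$. It suffices to show that $y=(\Gamma-\Gamma_{jj}\mathrm{Id})\phi_j$ lies in $\mathcal C$. This vector vanishes in all coordinates up to and including $j$, and $y_I=D_I(\phi_j)_I$. There are two cases.

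- If column $j$ of $D_I$ is nonzero, its first nonzero entry is the leading entry of $y$. That entry is at least $1/H$.
- Otherwise $y_I=0$. If $m=d$, then $y=0$. If $m<d$, then
$$y_{m+1}=(\Gamma_{jj}-\Gamma_{m+1,m+1})C_jK^{m+1-j}+\sum_{k=j}^m\Gamma_{m+1,k}(\phi_j)_k\ \ge\ C_jK^{m-j}\Big(\frac KH-dH\Big)\ \ge\ \frac1H.$$

So a nonzero $y$ has leading index above $j$ and leading entry at least $1/H$. Its entries have absolute value at most $dHC_jK^{d-1}\le C_{j+1}/H$. Hence $(\ast)$ applies.

Define $w$ by $w\phi_j=1$ for all $j$, that is,
$$w_j=1+C_j\sum_{k>j}K^{k-j}w_k.$$
These are positive integers with $O(d^3\log K)$ bits, and $w$ is positive on $\mathcal C\setminus\{0\}$. Every term of (1) lies in $\mathcal C$, so $w$ is exact. For rational data, Lemma 1 lets us compute a suitable $H$ in polynomial time.

**(3 ⇒ 4)** is immediate.

**(4 ⇒ 2).** Suppose $\Gamma=\Gamma(e)$ is non-terminal and not patient. We first find $y,z>_{\rm lex}0$ and numbers $\alpha_t>0$ such that
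$$\alpha_t\Gamma^ty\longrightarrow-z.\tag{3}$$

*Suppose (a) fails,* with $\Gamma_{jj}<\Gamma_{kk}$ and $j<k$. Spectral projections are polynomials in $\Gamma$, and so are lower triangular. Projecting $\delta_j$ gives a generalized $\Gamma_{jj}$-eigenvector $v>_{\rm lex}0$ with leading index $j$.

Project $\delta_k$ likewise, take its last nonzero iterate under $\Gamma-\Gamma_{kk}\mathrm{Id}$, and adjust the sign. This gives a $\Gamma_{kk}$-eigenvector $z>_{\rm lex}0$ with leading index at least $k$. Then (3) holds with $y=v-z$ and $\alpha_t=\Gamma_{kk}^{-t}$.

*Suppose (a) holds and (b) fails,* on a block $I$ with diagonal value $\gamma$. Put $D=\Gamma-\gamma\,\mathrm{Id}$ and $E=\ker D^d$. Every nonzero vector of $E$ has its leading index in $I$, and $\dim E=|I|$. So restriction to $I$ is an order isomorphism from $E$ to $\mathbb R^I$, and it carries $D$ to $D_I$.

Hence some $v\in E$ has $v>_{\rm lex}0$ and $Dv<_{\rm lex}0$. The two positive vectors $v$ and $-Dv$ have opposite last nonzero iterates under $D$. Let $y$ be the one whose last nonzero iterate $D^my=:-z$ is negative. Expanding $(\gamma\,\mathrm{Id}+D)^t$ gives (3) with $1/\alpha_t=\binom tm\gamma^{t-m}$.

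In both cases put $y'=z-\epsilon\delta_d$, with $\epsilon>0$ small enough that $y'>_{\rm lex}0$. We now build an environment whose gaps are positive multiples of $y$ and $y'$.

Fix a small $\eta>0$. For a word $\tau$, take a choice-free chain that emits the next letter of $\tau$ with probability $\eta$ and otherwise stops. It also stops when $\tau$ is exhausted. Its value is $\eta^{|\tau|}u(\tau)$ plus a combination of the utilities of proper prefixes. So the values of these chains span $\mathbb R^d$.

Write $y$ as a linear combination of chain values, and separate the positive and negative coefficients. After scaling down and padding with $\mathsf{stop}$, we obtain two mixtures of chains whose values differ by a positive multiple of $y$. Make these the two actions of a state $s_y$, and build $s_{y'}$ in the same way.

The start state $s_0$ has one action. It emits $e$ and moves to $s_0$, $s_y$ or $s_{y'}$ with probability $\eta$ each, and otherwise stops. Assumption 1 holds for small $\eta$.

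Suppose $w$ is supporting, and put $w'=w\Gamma$, so that $w'_d>0$. Policies that deviate at a single history show that $w'\Gamma^ty\ge0$ for all $t\ge0$, and that $w'y'\ge0$. By (3), the first family of inequalities gives $w'z\le0$. Then $w'y'\le-\epsilon w'_d<0$, a contradiction. ∎

### A.3 Proof of Lemma 2

Put $\beta=1/20$. From the start vertex, a deterministic policy $\sigma$ amounts to two choices:

- a path in $P$, which is infinite ($T=\infty$) or reaches the halt vertex after $T$ edges;
- for each $t<T$, a number $k_t$ in the guard of edge $t$, or $k_t=\infty$ if the audit never ends.

Let $N_t$ be the product of the first $t$ multipliers, and put $c_t=N_t/k_t$. For finite $T$, let $b$ be the number of beeps. The value of $\sigma$ under $\mathcal R_3$ is
$$v=19\sum_{t<T}\beta^t\,(0,\,2c_t,\,-c_t^2)+\beta^T\,(-2^{-b},\,42N_T,\,-21N_T^2).$$
Here and below, the last term is omitted if $T=\infty$. Since $c_t\le N_t\le3^t$,
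$$v_1\le0,\qquad v_2\le\frac{42}{1-3\beta}<50.\tag{4}$$

For $\lambda\ge0$ put $\Delta_\lambda(\sigma)=\lambda v_1+v_2+v_3-20$. Using $2c-c^2=1-(1-c)^2$ and $19\sum_{t<T}\beta^t=20(1-\beta^T)$, we get
$$\Delta_\lambda(\sigma)=-19\sum_{t<T}\beta^t(1-c_t)^2+\beta^T\big[1-21(1-N_T)^2-\lambda2^{-b}\big].\tag{5}$$

**Claim.** *Some $\sigma$ has $\Delta_\lambda(\sigma)>0$ if and only if $\lambda<\lambda^\star$.*

An accepting run with $k_t=N_t$ gives $\Delta_\lambda=\beta^T(1-\lambda2^{-b})$. This proves one direction.

Conversely, suppose (5) is positive. Then $T<\infty$, $N_T<2$ and $\lambda<2^b$. Suppose some move is illegal, and let $t$ be the first. Then $N_t$ is a positive integer different from $k_t$, so
$$|1-c_t|\ge\frac1{N_t+1}\ge\frac1{2N_t}.$$
Each move divides the register by at most $3$, so $N_t<2\cdot3^{T-t}$. The audit at time $t$ therefore costs at least
$$\frac{19\,\beta^t}{16\cdot9^{T-t}}>\beta^T.$$
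This makes (5) negative, a contradiction. So the path is legal, and $N_T$ is a positive integer below $2$. The path is thus an accepting run with $2^b>\lambda$, which proves the claim.

Now start at $s_0$. A policy that never enters has value $0$. A policy that waits $j$ times, enters, and follows $\sigma$ has value
$$\Gamma(\mathsf{wait})^j\cdot\tfrac12(v_1,\ v_2-50,\ v_3+30)^\top.$$
By (4) this is lexicographically negative, with or without its first coordinate. So, for both rewards, the optimal policies are exactly those that never enter.

We have $(\lambda,x,1)\,\Gamma(\mathsf{wait})=\frac12\big(\lambda,\frac{x+1}2,1\big)$. Under the weights $(\lambda,x,1)$, the entering policy therefore has weighted value
$$2^{-j-1}\big[\Delta_\lambda(\sigma)+2^{-j}(x-1)(v_2-50)\big].\tag{6}$$

If $\lambda\ge\lambda^\star$ and $x=2$, then (6) is strictly negative for all $j$ and $\sigma$. So the weights are exact.

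If $\lambda<\lambda^\star$, choose $\sigma$ with $\Delta_\lambda(\sigma)>0$. For any $x$, (6) is positive once $j$ is large. So the weights are not supporting.

Taking $\lambda>0$ proves (b). The first coordinate does not feed into the other two, so taking $\lambda=0$ proves (a). ∎

### A.4 Proof of Theorem 2

For $L\ge_{\rm lex}0$, put $\rho(L)=-L_2/L_1$ if $L_1>0$, and $\rho(L)=-\infty$ otherwise. Then $(x,1)L\ge0$ if and only if $x\ge\rho(L)$. For a non-terminal event,
$$\rho(\Gamma(e)L)=f_e(\rho(L)),\qquad f_e(x)=\alpha_ex-\frac{\Gamma_{21}(e)}{\Gamma_{11}(e)},\qquad \alpha_e=\frac{\Gamma_{22}(e)}{\Gamma_{11}(e)}>0.$$
For a history $h$ with events $e_1,\dots,e_t$, write $f_h=f_{e_1}\circ\dots\circ f_{e_t}$.

Let $\theta_s=\sup_\pi\rho(L^\pi(s))$. For non-greedy $a$, let $\theta_{s,a}$ be the same supremum over policies that begin with $a$. Supporting weights exist if and only if $\theta_{s_0}<\infty$. In that case $(x,1)$ is exact for all $x>\max(0,\theta_{s_0})$.

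Call a history *greedy* if it uses only greedy actions, transitions of positive probability, and non-terminal events. Then
$$\theta_s=\sup\{f_h(\theta_{s',a}):\ h\text{ a greedy history from }s\text{ to }s',\ a\text{ non-greedy at }s'\}.\tag{7}$$
To see this, split (1) at the first non-greedy action. This writes any loss as a nonnegative combination of vectors $\Gamma(h)L$, where $L$ is the loss of a policy that begins with such an action. Conversely, each such vector is a positive multiple of the loss of a policy that deviates only after $h$.

**(a)** We first show that every $\theta_{s,a}$ is at most some $B=2^{\mathrm{poly}(n)/(1-\kappa)}$. Apply the weights $(B,1)$ to (1), for a policy that begins with $a$, and split the sum into three parts.

- The term $t=0$ is at least $2^{-\mathrm{poly}(n)}$ once $B\ge2^{\mathrm{poly}(n)}$, because gaps have polynomial size.
- The terms $t>T$ have nonnegative first coordinates. By (2), for some $T=\mathrm{poly}(n)/(1-\kappa)$, the total absolute value of their second coordinates is below the preceding lower bound.
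- The terms $1\le t\le T$ have $\rho\le2^{\mathrm{poly}(n)T}$. They are nonnegative once $B$ exceeds this number.

The weighted loss is therefore nonnegative, so $\theta_{s,a}\le B$.

If $\theta_{s_0}=-\infty$ there is nothing more to prove, so suppose it is finite. Let $R$ be the set of states that greedy histories reach from $s_0$ and that have $\theta_s>-\infty$. By (7), $\theta$ is finite on $R$ and belongs to the rational polyhedron
$$U=\{z\in\mathbb R^R:\ z_s\ge f_e(z_{s'})\text{ for all greedy transitions }s\xrightarrow{e}s'\text{ within }R\}.$$

A rational polyhedron is the sum of a polytope and its recession cone, both generated by vectors of polynomial size (Schrijver, 1986, Theorem 10.2). So $\theta=v+y$, where $v\in U$, $\|v\|_\infty\le2^{\mathrm{poly}(n)}$, and $y$ lies in the cone $\{y_s\ge\alpha_ey_{s'}\}$.

The positive part $y^+$ lies in the same cone. Apply the same theorem to the intersection of this cone with the nonnegative orthant, and add at most $|R|$ integer generators. This gives an integer vector $y^*\ge0$ in the cone, of polynomial size, whose support contains that of $y^+$. Put
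$$z=v+(B+\|v\|_\infty)\,y^*\in U.$$

Where $y^*_s\ge1$, we have $z_s\ge B$. Elsewhere $y_s\le0$, so $z_s=v_s\ge\theta_s$. In both cases $z_s\ge\theta_{s,a}$ for every non-greedy $a$.

A history that contributes a finite term to (7) at $s_0$ stays in $R$. The maps $f_e$ are increasing, so $\theta_{s_0}\le z_{s_0}\le2^{\mathrm{poly}(n)}B$. This proves (a).

**(b)** With diagonal matrices, $f_e(x)=\alpha_ex$. Also, $\theta_s>0$ if and only if $\max_\pi V_2^\pi(s)>V_2^\star(s)$, which can be checked by solving a scalar MDP.

Consider the graph of greedy transitions among the greedily reachable states with $\theta_s>0$. Every positive term of (7) at $s_0$ comes from a path in this graph. If some cycle has $\prod\alpha_e>1$, repeating it gives $\theta_{s_0}=\infty$. Otherwise deleting cycles never decreases a positive term, so $\theta_{s_0}<\infty$. The multiplicative form of the Bellman–Ford algorithm detects such a cycle in polynomial time.

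**(c)** Call a policy *finite* if it is deterministic and follows a fixed stationary greedy policy after some time. The losses of finite policies are rational vectors that can be listed effectively. By (1) and (2), the loss of every deterministic policy is a limit of these vectors. So $w$ is supporting if and only if $wL\ge0$ for every listed $L$. By (a), it suffices to test $w=(\Lambda,1)$, and this is a $\Pi^0_1$ condition.

For hardness, take a two-counter machine started on zero counters, and make it empty its counters before halting. Non-halting of such machines is $\Pi^0_1$-complete (Minsky, 1967). By Lemma 2(a), the machine fails to halt exactly when $(\mathcal R_2,M_P)$ has supporting weights. ∎

### A.5 Proof of Theorem 3

**Membership.** The losses of finite policies can be listed in any dimension, as in A.4(c). Supporting weights exist if and only if, for some integer $K$, some $w\in[1,K]^d$ satisfies $wL\ge0$ for every listed $L$. By compactness, this holds for a given $K$ exactly when every finite subsystem is feasible. Feasibility of a finite subsystem is a rational linear program. Hence **Weights** is in $\Sigma^0_2$.

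**Hardness.** Given $i$, Minsky's simulation produces a two-counter machine that runs forever and beeps once for each new element of $W_i$. From each of its vertices, add a skip edge to a clean-up vertex. Give that vertex a decrement loop for each counter and a skip edge to the halt vertex. Call the resulting program $P_i$.

Every legal path of $P_i$ has at most $|W_i|$ beeps. Every finite $b\le|W_i|$ occurs in an accepting run. So $\lambda^\star=2^{|W_i|}$.

By Lemma 2(b), $(\mathcal R_3,M_{P_i})$ has exact weights if $W_i$ is finite, and no supporting weights otherwise. For $d>3$, append coordinates with zero reward and diagonal discounting.

**Growth.** Suppose the last statement fails for some $f$. After increasing finitely many values of $f$, we have $2^{|W_i|}\le f(n_i)$ whenever $W_i$ is finite, where $n_i$ is the length of the $i$-th instance. Then $W_i$ is finite if and only if $|W_i|\le f(n_i)$. An oracle for the halting problem decides this inequality, which is a contradiction. ∎

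### A.6 Proof of Theorem 4

Consider integer vectors $\xi=(1,X,Y,X^2,Y^2,C,Z)$ and seven operations on them:

- the four moves $X\leftarrow X\pm1$ and $Y\leftarrow Y\pm1$;
- *check $X$*, which sets $C\leftarrow C+X^2$, and *check $Y$*, which sets $C\leftarrow C+Y^2$;
- *beep*, which sets $Z\leftarrow Z+C-1$.

Each operation acts on $\xi$ by a lower triangular matrix $A$ with unit diagonal. Give it an event with $r=0$ and $\Gamma=\gamma A$. Add $\mathsf{stop}$, and a terminal event $\mathsf{crash}$ with reward $-\xi_0$, where $\xi_0=(1,1,0,1,0,0,0)$.

On $\mathcal D$, each instruction is a union of rules $qk+j\mapsto q'k+j$ with $k\ge0$. The triples $(q,q',j)$ are:

- $(1,p,0)$ for an increment;
- $(p,1,0)$ for a decrement;
- $(p,p,j)$ with $0<j<p$ for a zero-test;
- $(1,1,0)$ for skip and beep.

Replace each edge of $P_i$ by one copy of the following subgraph for each of its rules, using unit moves throughout.

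1. Subtract $j$ from $X$.
2. Any number of times, subtract $q$ from $X$ and add $1$ to $Y$. Then check $X$.
3. Any number of times, add $q'$ to $X$ and subtract $1$ from $Y$. Then check $Y$.
4. Add $j$ to $X$, and beep if the instruction is a beep.

Start this subgraph with $(X,Y)=(N,0)$. Both checks add zero exactly when $N=qk+j$ and both loops run $k$ times. The result is then $(q'k+j,0)$.

Now apply any path from the start vertex to $\xi_0$. As long as $C=0$, the completed subgraphs follow a legal path of $P_i$, and each beep lowers $Z$ by one. Once $C\ge1$, it stays at least $1$, and $Z$ never decreases again. So every path has $Z\ge-|W_i|$. An accepting run with $b$ beeps produces $\xi=(1,1,0,1,0,0,-b)$.

The environment traverses this graph *backwards* from the halt vertex. Each reversed edge is a deterministic action that emits the event of its operation. Every state also offers $\mathsf{stop}$, and the program's start vertex offers $\mathsf{crash}$.

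Suppose a forward path applies $A_1,\dots,A_t$ and produces $\xi$. Traversing it backwards and then crashing has utility
$$-\gamma^tA_t\cdots A_1\xi_0=-\gamma^t\xi<_{\rm lex}0.$$
Every trajectory without a crash has utility $0$. So the optimal policies are exactly those that never crash.

If $W_i$ is finite, take $w=(|W_i|+1,1,\dots,1)$. For integers, $X+X^2\ge0$ and $Y+Y^2\ge0$. Hence $w\xi\ge1$ on every path, and $w$ is exact.

Conversely, the accepting runs force all supporting weights to satisfy $w_1+w_2+w_4\ge b\,w_7$ for every finite $b\le|W_i|$. So no supporting weights exist if $W_i$ is infinite. If $W_i$ is finite, the ratio of the largest weight to the smallest is at least $|W_i|/3$. Completeness and the growth statement now follow as in A.5. ∎
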